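# Every Exponent Occurs: The Limits of Step Size Tuning for Smallest Enclosing Balls

Claude

*Autonomous unpublished manuscript*

***Abstract*— Martinetz and Madany Mamlouk [2] showed that the furthest-point iteration of Badoiu and Clarkson [1] approaches the center of the smallest enclosing ball of a finite set like $\mathcal O(t^{-1})$. They observed $t^{-2}$ with a new step size and suggested improving bound and step size in turn. We ask where this has to stop for a given set, even if the step sizes in $[0,1]$ and the starting point in the set are chosen with full knowledge of the solution. It can stop at any exponent. For every real $\alpha\ge1$ there is a finite set, in a dimension depending on $\alpha$, on which the smallest attainable center error after $T$ steps is $\Theta(T^{-\alpha})$. For rational sets in one fixed dimension it is undecidable whether this error is $\Theta(T^{-1})$ or exponentially small.**

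## I. Introduction

Let $S\subset\mathbb R^d$ be a finite set whose smallest enclosing ball (SEB) has center $c$ and radius $R>0$. A *run* starts at a point $c_1\in S$ and continues with

$$c_{t+1}=c_t+\gamma_t(x_t-c_t),\qquad 0\le\gamma_t\le1, \tag{1}$$

where $x_t$ is a point of $S$ at maximal distance from $c_t$. For $\gamma_t=1/(1+t)$, Badoiu and Clarkson [1] proved $\|c_t-c\|/R\le t^{-1/2}$. Martinetz and Madany Mamlouk [2] obtained the bound $a/t$, which also follows from the perceptron cycling theorem [3]. The constant $a$ depends on $S$ and can be arbitrarily large for $d\ge3$ [4].

From the better bound, [2] derives a better step size, for which experiments indicate an error of order $t^{-2}$. It closes by proposing to repeat this procedure. For a given set, every such procedure is limited by

$$E_S(T)=\inf\ \|c_T-c\|/R ,$$

where the infimum is over all runs, that is, over all step sizes, starting points in $S$, and choices among equally distant points. We know that $E_S(T)=\mathcal O(1/T)$. Which rates occur, and can the rate be determined from $S$?

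If all points lie on the surface of the SEB, as in the experiments of [2], then (1) is the Frank–Wolfe method for minimizing $\|y-c\|^2$ over the convex hull of $S$. For this method, $1/t$ bounds on the distance to the solution are now known for much more general problems on polytopes [5], [6]. The lower bounds on polytopes that we know are of three kinds. Some concern a particular rule such as line search [7]. Some allow all step sizes, but need a dimension which grows with $T$ [8]. Finally, Harks [6] shows on a fixed planar problem that every prescribed, vanishing, nonsummable schedule has a trajectory whose error is not $o(1/t)$. This leaves room for much smaller errors at selected times. None of these bounds determines the decay of $E_S(T)$ for a fixed set.

We show that every real exponent $\alpha\ge1$ is the exact limit for some set, and that the limit cannot be computed. The proof builds sets on which a run can only be fast by executing a given program.

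Simulating machines by simple dynamics is an established idea, for example for piecewise affine maps [9] and online gradient descent [10]. Machines with perturbed steps appear in [11], and points slightly above an equator are used in the examples of [4]. The difficulty here is that the simulation has to be forced on all step sizes at once.

## II. The Best Possible Rate

**Theorem 1:** For every real $\alpha\ge1$ there is a finite set $S$, lying on the surface of its SEB, with $E_S(T)=\Theta(T^{-\alpha})$. A single infinite run, in which the furthest point is always unique, attains $\min_{t\le T}\|c_t-c\|=\mathcal O(T^{-\alpha})$. For all $\alpha>2$ one can take $d=45$.

**Theorem 2:** There are constants $d,n$ and a computable sequence of sets $S_I\subset\mathbb Q^d$, $I\in\mathbb N$, of at most $n$ points each, such that for every $I$ either $E_{S_I}(T)=\Theta(1/T)$ or $E_{S_I}(T)=\mathcal O(2^{-T/36})$. No algorithm decides from $I$ which case holds.

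Both theorems follow from a translation of programs into point sets. We write $s(r)$ for the sum of the components of a vector $r$.

A *program* acts on registers $r=(r_1,\dots,r_m)\ge0$. It is a finite directed multigraph whose vertices are called *labels* and whose edges are called *instructions*. An instruction $\tau$ consists of

- a *guard*, which is a finite system of homogeneous weak linear inequalities in $r$, and
- an assignment $r_k:=\ell(r)$ to one register, where $\ell$ is linear and has a nonzero coefficient at $r_k$.

Let $M_\tau$ be the invertible matrix of the assignment. Let $P_\tau$ be the cone of all $r\ge0$ which satisfy the guard and $M_\tau r\ge0$. A program also has a start label, which lies on a directed cycle, and a nonzero start vector $r^{\rm st}\ge0$.

An *exact computation* is a walk $\tau_1,\tau_2,\dots$ from the start label, with $r^0=r^{\rm st}$ and $r^l=M_{\tau_l}r^{l-1}\ge0$. We require $r^{l-1}\in P_{\tau_l}$ whenever $s(r^{l-1})>s(r^{\rm st})$. Thus guards may be ignored while the registers are small.

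A *$C$-noisy computation* is a walk $\tau_1,\dots,\tau_N$ from any label, together with vectors $r^0,\dots,r^N\ge0$, such that

- **(N1)** $\|r^0\|\le C$ and $\|r^N\|\le C$;
- **(N2)** $\operatorname{dist}(r^{l-1},P_{\tau_l})\le C$ and $\|r^l-M_{\tau_l}r^{l-1}\|\le C$ for all $l$;
- **(N3)** $|r_k^{l'}-r_k^{l}|\le C$ if none of $\tau_{l+1},\dots,\tau_{l'}$ writes to register $k$.

By (N3), an unused register does not drift, however long it rests. Let $G_C(T)$ be the supremum of $\|r^l\|$ over all $C$-noisy computations with $0\le N\le T$. It is finite and at least $C$.

**Proposition:** For every program there are a constant $C\ge1$ and a finite set $S$, lying on the surface of its SEB with $c=0$, with the following properties.

a) $E_S(T)\ge 1/(C\,T\,G_C(T))$ for all $T\ge1$.

b) For every exact computation there is a run which, for all $N\ge1$ up to the length of the computation, satisfies

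$$\|c_{4N+1}\|\le C\,\frac{1+s(r^N)}{\sum_{l<N}s(r^l)} . \tag{2}$$

For a rational program, $S$ can be chosen rational and can be computed. Its size and dimension are bounded in terms of the numbers of registers, instructions and guard inequalities.

Alternatively, given one exact computation with $\inf_l s(r^l)>0$, one can choose $S$ such that a) holds and (2) holds for this computation with a run without ties.

Sections III–V prove the Proposition, and Section VI derives the theorems.

## III. A Point Set for Each Program

### A. Weights

All our points will have squared norm $90$, and $0$ will lie in their convex hull. Hence $c=0$, and $x_t$ minimizes $c_t^Tx$ over $S$.

Suppose all $\gamma_t<1$. Choose $W_1=w_0>0$, and put $W_{t+1}=W_t/(1-\gamma_t)$, $w_t=W_{t+1}-W_t$ and $u_t=W_tc_t$, as in [2], [6]. With $u_0=0$ and $x_0=c_1$, the iteration becomes

$$u_{t+1}=u_t+w_tx_t,\qquad x_t\in\arg\min_{x\in S}u_t^Tx,\qquad W_T=\sum_{t<T}w_t . \tag{3}$$

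Conversely, every sequence (3) with $w_0>0$ and $w_t\ge0$ gives a run $c_t=u_t/W_t$. A fast run must therefore collect a large total weight and end with a short vector $u_T$.

### B. Working points

We may assume that no instruction is a loop. Otherwise we take two copies of each label and each instruction, and let every instruction switch between the copies. Exact computations lift to the new program, and its noisy computations project to the old one.

Add a checksum register $r_0$ and write $\rho=(r_0,r)$. Define the cones

$$Q=\{(s(r),r):r\ge0\},\qquad Q_\tau=\{(s(M_\tau r),r):r\in P_\tau\}.$$

An instruction $\tau$ which writes to register $k$ is carried out in two halves. The first changes $r_0$ and leads from $Q$ to $Q_\tau$. The second changes $r_k$ and leads back to $Q$. The checksum determines the result:

$$(r_0,r)\in Q_\tau,\quad (r_0,r')\in Q,\quad r'_l=r_l\ \text{ for all } l\ne k\quad\Longrightarrow\quad r'=M_\tau r. \tag{4}$$

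Accordingly, let $\Gamma$ be the directed graph with two nodes $\tau^1,\tau^2$ for each instruction. Its arcs are $\tau^1\to\tau^2$, and $\sigma^2\to\tau^1$ whenever $\tau$ begins at the label where $\sigma$ ends. The graph $\Gamma$ has no cycles of length one or two. Each node $j$ has a register $k(j)$ and two cones:

| $j$ | $k(j)$ | $Q_j^{\rm in}$ | $Q_j^{\rm out}$ |
|---|---|---|---|
| $\tau^1$ | $0$ | $Q$ | $Q_\tau$ |
| $\tau^2$ | the register written by $\tau$ | $Q_\tau$ | $Q$ |

For each arc $i\to j$ we have $Q_i^{\rm out}=Q_j^{\rm in}$.

Let $V$ have an orthonormal basis consisting of one vector $e_j$ for each node and of vectors $f_0,\dots,f_m$. We identify $\rho$ with $\sum_k r_kf_k$. The checksum equation of each cone at node $j$ has a nonzero coefficient at register $k(j)$. Therefore

$$f_{k(j)}\notin\operatorname{span}Q_j^{\rm in}. \tag{5}$$

The *working points*, one for each arc and one for each node, are

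$$x_{ij}=-7e_i-5e_j-4f_{k(j)},\qquad y_j=9e_j+3f_{k(j)} .$$

They have squared norm $90$. Summing $x_{ij}+\frac43y_j=7(e_j-e_i)$ over a cycle of $\Gamma$ shows that $0$ is in their convex hull.

Distinct points $x_{ij},x_{il}$ are called *siblings*. They occur only if $i$ has the form $\sigma^2$, and then $k(j)=k(l)=0$.

Register contents are encoded by the injective linear maps

$$\Phi_i(\rho)=7\rho+21s(\rho)e_i,\qquad \Psi_j(\rho)=7\rho-s(\rho)\,(15e_j+12f_{k(j)}).$$

Direct calculation gives

$$\Psi_j(\rho)=\Phi_i(\rho)+3s(\rho)x_{ij}=\Phi_j(\rho)-4s(\rho)y_j, \tag{6}$$

$$\Phi_j(f_{k(j)})=\tfrac73y_j,\qquad \Psi_j(f_{k(j)})=-\tfrac53y_j. \tag{7}$$

A working point $x$ is meant to be selected in the polyhedral cone $K(x)$, where

$$K(x_{ij})=\Phi_i(Q_i^{\rm out}),\qquad K(y_j)=\Psi_j(Q_j^{\rm in}).$$

Fix a linear function $g_x$ on $V$ which vanishes on $K(x)$ and has $g_x(x)=-1$. For $x=y_j$ it exists by (5) and (7). For $x=x_{ij}$ we take $g_x(p)=\frac15\sum_{l\ne i}e_l^Tp$. Siblings then have the same $K(x)$ and the same $g_x$.

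The following lemma lists the ways from one cone to another.

**Lemma:** Let $x\ne x'$ be working points. Let $v\in K(x)$ and $v'\in K(x')$ encode $\rho$ and $\rho'$, and suppose

$$v+\omega x=v'-gx',\qquad \omega\in\mathbb R,\quad g\ge0. \tag{8}$$

Then $g=0$. Moreover, $v=v'=0$ unless one of the following cases applies.

i) The points $x,x'$ are siblings.

ii) $x=x_{ij}$ and $x'=y_j$. In this case $\rho'=\rho$.

iii) $x=y_j$ and $x'=x_{jl}$. In this case $\rho'-\rho$ is a multiple of $f_{k(j)}$.

*Proof:* We compare the $e$-coordinates in (8). On the left they are $(21s(\rho)-7\omega)e_i-5\omega e_j$ if $x=x_{ij}$, and a multiple of $e_j$ if $x=y_j$.

Let $x'=x_{i'j'}$. On the right we have $(21s(\rho')+7g)e_{i'}+5ge_{j'}$. If $g>0$, then $x=x_{ij}$ with $\{i,j\}=\{i',j'\}$. This is impossible, since $x\ne x'$ and $\Gamma$ has no cycle of length two. So $g=0$. If $\rho'\ne0$, then $x=y_{i'}$, or $x=x_{ij}$ with $i'\in\{i,j\}$. The choice $i'=j$ would give $\omega=3s(\rho)\ge0$ and $-5\omega>0$. This leaves i) and iii).

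Let $x'=y_{j'}$. On the right we have $-(15s(\rho')+9g)e_{j'}$. If this is nonzero, then $x=x_{ij}$ with $j'\in\{i,j\}$. The choice $j'=i$ would give $\omega=0$ and $s(\rho)<0$. This leaves ii).

In case ii), the $e_i$-coordinate gives $\omega=3s(\rho)$. By (6) and (7), equation (8) then says $\rho=\rho'+\frac35gf_{k(j)}$. Both $\rho$ and $\rho'$ lie in $Q_j^{\rm in}$, so $g=0$ by (5). In case iii), $\Phi_j(\rho'-\rho)$ is a multiple of $y_j$ by (6), and (7) gives the claim.

In all other cases we have found $g=0$ and $v'=0$. Applying $g_x$ to (8) gives $\omega=0$, and hence $v=0$. ∎

### C. Penalty points

We work in the orthogonal sum $V\oplus\mathbb Re_*\oplus\mathbb R^4$, where $e_*$ is a unit vector. For a vector $u$, let $p$ be its projection onto $V$, and let $h=e_*^Tu$ be its *height*. Let $0<\delta\le1/4$ be a constant to be fixed in Section IV.

For each working point $x$ write

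$$K(x)=\{p\in V: b^Tp\le0\text{ for all }b\in\mathcal N_x\},$$

with a finite set $\mathcal N_x\subset V$ which contains $0$. For each $b\in\mathcal N_x$ define a vector $\nu$ and a *penalty point* $z$ of $x$ by

$$\nu^Tu=h+\delta g_x(p)-b^T\big(p+g_x(p)x\big),\qquad z=x+\frac{2\delta}{\|\nu\|^2}\,\nu. \tag{9}$$

Since $\nu^Tx=-\delta$, the point $z$ is a mirror image of $x$ and has the same norm. Its height is positive. The sign of $u^T(z-x)$ is that of $\nu^Tu$.

Write $\nu=e_*+\nu_V$ with $\nu_V\in V$. From $2\|\nu_V\|\le\|\nu\|^2$ we obtain

$$u^Tz\ge u^Tx-\delta\|p\|\qquad\text{if }h\ge0. \tag{10}$$

One more penalty point serves as the start. Let $\sigma$ be an instruction which ends at the start label, and put

$$z_0=\lambda\,\Phi_{\sigma^2}\big(s(r^{\rm st}),r^{\rm st}\big)+e_*+q .$$

Here $\lambda>0$ is so small that the first term has norm at most $1/2$. Section V adds one further smallness condition. The vector $q\in\mathbb R^4$ is chosen so that $\|z_0\|^2=90$.

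The set $S$ consists of all working points and all penalty points.

## IV. A Bound for All Step Sizes

We prove part a). We use Hoffman's bound [12]: if a vector satisfies a finite homogeneous system of linear equations and weak inequalities up to an error $\eta$, then an exact solution lies within distance $C'\eta$. The constant $C'$ depends only on the system.

A step with $\gamma_t=1$ restarts the run, and $T\,G_C(T)$ increases with $T$. We may therefore assume that all $\gamma_t<1$. The weights in (3) can be scaled freely, so it suffices to show

$$\|u_T\|\le1\quad\Longrightarrow\quad W_T=\mathcal O(T\,G_C(T)). \tag{11}$$

The implied constants may depend on $S$, but not on the run or on $T$.

Assume $\|u_T\|\le1$. Working points have height zero and penalty points have positive height. Hence $0\le h_t\le1$ for all $t\le T$, and **all penalty steps together have weight $\mathcal O(1)$**. We call $t<T$ a *working time* if $x_t$ is a working point.

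### A. The run stays near the cones

We claim that

$$\operatorname{dist}(p_t,K(x_t))=\mathcal O(1)\quad\text{at all working times.} \tag{12}$$

Let $x=x_t$ and $g_t=\max(g_x(p_t),0)$. No penalty point of $x$ beats $x$, so $\nu^Tu_t\ge0$ for all the vectors $\nu$ in (9). For $b=0$ this gives $g_x(p_t)\ge-1/\delta$. For general $b$ it gives

$$b^T(p_t+g_x(p_t)x)\le\delta g_t+1.$$

By Hoffman's bound there is a $v_t\in K(x)$ with

$$\|p_t-(v_t-g_tx)\|\le C_0\delta g_t+\mathcal O(1), \tag{13}$$

where $C_0$ does not depend on $\delta$. It remains to bound $g_t$.

Divide the sequence of working times into maximal groups of consecutive members with the same point $x_t$. Let $t$ and $t'$ be the first times of two successive groups. Then $p_{t'}=p_t+wx_t+\mathcal O(1)$ for some $w$. By (13), the values

$$v=v_t,\qquad v'=v_{t'},\qquad \omega=w-g_t,\qquad g=g_{t'}$$

satisfy (8) up to an error $C_0\delta(g_t+g_{t'})+\mathcal O(1)$. By the Lemma, every exact solution has $g=0$. Hoffman's bound yields

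$$g_{t'}\le C_1\delta(g_t+g_{t'})+\mathcal O(1),$$

again with $C_1$ independent of $\delta$.

We now fix $\delta$ such that $C_1\delta\le1/3$. Then $g_{t'}\le g_t/2+\mathcal O(1)$. At the first working time we have $p_t=\mathcal O(1)$. Hence $g_t=\mathcal O(1)$ at the beginning of every group. Within a group only penalty steps can increase $g_t$. Together with (13) this proves (12).

### B. The run performs noisy computations

Now divide the sequence of working times into *blocks*. These are maximal groups of consecutive members whose points are equal or siblings.

Within a block, $K(x)$ and $g_x$ are fixed, and $g_x(p_t)=\mathcal O(1)$ by (12). Each working step lowers $g_x(p_t)$ by its weight. So all working steps of the block except the last have total weight $\mathcal O(1)$. Consequently one vector $v\in K(x)$ lies within $\mathcal O(1)$ of all $p_t$ of the block. We attach to the block this $v$, the vector $\rho$ which it encodes, and the point $x$ of its last step.

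The first block has $v=\mathcal O(1)$. For the last block, $v+wx=p_T+\mathcal O(1)=\mathcal O(1)$ for some $w$. Applying $g_x$ gives $w=\mathcal O(1)$, so here too $v=\mathcal O(1)$.

Two successive blocks satisfy $v+wx=v'+\mathcal O(1)$, where $x,x'$ are neither equal nor siblings. By the Lemma and Hoffman's bound there are two possibilities:

- The pair $x,x'$ is of type ii) or iii), and $(\rho,\rho')$ is within $\mathcal O(1)$ of a pair in the same cones which has the relation stated there.
- The pair is of neither type, and $v,v'=\mathcal O(1)$.

We cut the sequence of blocks wherever the second possibility occurs. Each resulting piece begins and ends with $v=\mathcal O(1)$, and its points follow a walk in $\Gamma$:

$$\dots,\ x_{\sigma^2\tau^1},\ y_{\tau^1},\ x_{\tau^1\tau^2},\ y_{\tau^2},\ x_{\tau^2\pi^1},\ \dots \tag{14}$$

Every fourth block has a point of the form $x_{\sigma^2\tau^1}$. We call these *rest blocks*. Let $r^0,\dots,r^N$ be the register parts of their vectors $\rho$. We check that they form a $C$-noisy computation for a suitable constant $C$.

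*(N2).* Over the first three transitions in (14) the register part changes by $\mathcal O(1)$. In the third and fourth block it lies in $P_\tau$. By (4), the fourth transition applies $M_\tau$ to it, up to $\mathcal O(1)$.

*(N1).* Each $M_\tau$ is invertible, and in every cone $r_0$ is a linear function of $r$. Neighboring blocks of a piece therefore satisfy $\|\rho'\|=\mathcal O(1+\|\rho\|)$ in both directions. The first and last rest block are at most three blocks from the ends of the piece.

*(N3).* Let $k\ge1$. In a rest block, $f_k^Tp_t=7r_k+\mathcal O(1)$. The only working points with a nonzero $f_k$-coordinate are $x_{\tau^1\tau^2}$ and $y_{\tau^2}$, where $\tau$ writes to register $k$. They have no siblings, so they are used only while $\tau$ is carried out. All penalty steps together change $f_k^Tp_t$ by $\mathcal O(1)$.

Every block is at most three blocks from a rest block or from the beginning of its piece. Hence $\|p_t\|=\mathcal O(G_C(T))$ at all working times. The same holds at the other times, since $p_t$ is then within $\mathcal O(1)$ of its value at the next working time or at time $T$.

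A working step has $w_t\le\|p_t\|+\|p_{t+1}\|$. Summation over $t$ gives (11).

## V. A Matching Step Size

We prove part b). Given an exact computation, put $\rho^l=(s(r^l),r^l)$ and $\tilde\rho^l=(s(r^l),r^{l-1})$. Let $\tau=\tau_l$, and let $\sigma$ be the preceding instruction. For $l=1$, let $\sigma$ be the instruction in the definition of $z_0$. We carry out $\tau$ in four moves:

$$\Phi_{\sigma^2}(\rho^{l-1})\xrightarrow{x_{\sigma^2\tau^1}}\Psi_{\tau^1}(\rho^{l-1})\xrightarrow{y_{\tau^1}}\Phi_{\tau^1}(\tilde\rho^{l})\xrightarrow{x_{\tau^1\tau^2}}\Psi_{\tau^2}(\tilde\rho^{l})\xrightarrow{y_{\tau^2}}\Phi_{\tau^2}(\rho^{l}).$$

By (6) and (7), each move adds a positive multiple of the indicated point. The multiple is $3s(\rho)$ for an $x$-move at $\rho$, and $(5s(\rho)+7s(\rho'))/3$ for a $y$-move from $\rho$ to $\rho'$. In particular, the first multiple is $6s(r^{l-1})$.

Let $v_1,v_2,\dots$ be the resulting states, and put $u_t=\lambda v_t+e_*+q$. Then $u_1=z_0$, and with $w_0=1$,

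$$W_{4N+1}\ge6\lambda\sum_{l<N}s(r^l),\qquad \|u_{4N+1}\|=\mathcal O(1+s(r^N)).$$

This gives (2), once we know that the indicated point $x$ minimizes $u_t^Tx$. Let $v_t$ encode $\rho\ge0$, and abbreviate $s=s(\rho)>0$. Note that $\|v_t\|\le27s$. There are four kinds of competitors.

i) *Working points.* We have $x_{ij}^T\Phi_i(\rho)=-147s-28\rho_{k(j)}$. Siblings give the same value, and all other working points give at least $-133s$. Likewise $y_j^T\Psi_j(\rho)\le-150s$, while all other working points give at least $-36s$. So every working point other than $x$ and its siblings loses by at least $14\lambda s$.

ii) *Penalty points of these losing points.* By (10) and $\delta\le1/4$, they lose by at least $7\lambda s$.

iii) *Penalty points of $x$ and its siblings.* If $v_t\in K(x)$, then $\nu^Tu_t\ge1$ by (9). Otherwise a guard is being ignored, and $\|v_t\|$ is bounded by a constant of the program. We choose $\lambda$ so small that $\nu^Tu_t\ge1/2$ in this case. These points therefore lose by a positive constant.

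iv) *The point $z_0$.* Here $u_t^Tz_0\ge-\|p_t\|\ge-27\lambda s$, whereas $u_t^Tx\le-147\lambda s$.

This proves b). Only siblings tie with $x$.

To remove the ties, assume $\inf_l s(r^l)>0$. Then all weights and all the margins above are bounded away from zero. Let $\theta_j(t)$ be the first time $\ge t$ at which $y_j$ is used, or $\infty$ if there is none. Add to $u_t$ the vector

$$\xi_t=\eta\sum_j2^{-\theta_j(t)}y_j .$$

Also add $\xi_1$ to $z_0$, and adjust $q$ to keep its norm. Part a) is unaffected, since it uses only that $z_0$ has the right norm and a positive height.

The difference $\xi_{t+1}-\xi_t$ is a multiple of $x_t$ with a coefficient of size at most $\eta$. For small $\eta>0$ the weights stay positive, and all strict comparisons remain valid. Among siblings $x_{ij}$, the product $x_{ij}^T\xi_t$ depends on $j$ only through the term $-45\eta2^{-\theta_j(t)}$. So the unique minimizer is the sibling whose $y_j$ is used next, as intended.

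Finally, let the program be rational, and take $\eta=0$. The functions $g_x$ and the sets $\mathcal N_x$ are found by rational linear algebra. The size of $\mathcal N_x$ is bounded in terms of $\dim V$ and the number of guard inequalities. Hoffman constants of rational systems have computable upper bounds in terms of subdeterminants. Hence suitable rational $\delta$ and $\lambda$ can be computed. A rational $q$ is provided by Lagrange's four-square theorem. The Proposition is proved.

## VI. Two Programs

We write guards in square brackets. Two assignments on one line stand for two instructions joined by a label of their own. Implied constants may depend on the program and on $C$.

### A. Proof of Theorem 1

For $\alpha=1$ take one register with start value $1$ and the single loop $[r=0]\ r:=r$. An exact computation may ignore this guard forever, so (2) gives the error $\mathcal O(1/T)$. By (N1) and (N2) we have $G_C(T)\le C$, and part a) gives the lower bound.

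For $\alpha>1$ choose an integer $\kappa$ with

$$\beta:=2^{\kappa(\alpha-1)}>2.$$

The registers are $B,D,A_1,\dots,A_\kappa$. We start at the label $L_1$ with $B=D=1$ and all $A_i=0$. Every guard contains $D\le B$ and $A_i\le B$ for all $i$, in addition to what is shown.

| line | labels | instruction |
|---|---|---|
| 1 | $L_i\to L_1$, $1\le i\le\kappa$ | $A_i:=A_i+D$ |
| 2 | $L_i\to L_{i+1}$, $1\le i\le\kappa$ | $[A_i=B]\ \ A_i:=A_i-B$ |
| 3 | $L_{\kappa+1}\to L_1$ | $B:=\beta B;\ \ D:=\beta D/2$ |
| 4 | $L_{\kappa+1}\to L_0$ and $L_0\to L_0$ | $D:=2D/\beta;\ \ B:=B/\beta$ |
| 5 | $L_0\to L_1$ | $[B=0]\ \ B:=B$ |

Lines 1 and 2, the *increments* and *resets*, form $\kappa$ nested loops. These must be completed before $B$ may grow.

There are $2\kappa+7$ instructions. After doubling, $\Gamma$ has $8\kappa+28$ nodes, and so $d=9\kappa+36$. For $\alpha>2$ we can take $\kappa=1$, which gives $d=45$.

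*Upper bound.* Let $B=\beta^j$ and $D=(\beta/2)^j$. At $L_i$, $1\le i\le\kappa$, increment if $A_i<B$ and reset otherwise. Since $B/D=2^j$, this leads from $L_1$ to $L_{\kappa+1}$ in $\Theta(2^{j\kappa})$ instructions, with all $A_i=0$ before and after. We call this round $j$.

An *excursion of height $J\ge1$* performs rounds $0,\dots,J$, joined by line 3. It then uses line 4 exactly $J$ times, which restores the start vector. The guard of line 5 may now be ignored, and we return to $L_1$.

The excursion has $\Theta(2^{J\kappa})$ instructions. It contributes $\Omega(\beta^J2^{J\kappa})=\Omega(2^{J\kappa\alpha})$ to the denominator of (2).

We concatenate the excursions of heights $1,2,\dots$. Since $s(r^l)\ge2$ throughout, there is a corresponding run without ties. It ends excursion $J$ at a time $t_J=\Theta(2^{J\kappa})$ with error $\mathcal O(t_J^{-\alpha})$. Hence $\min_{t\le T}\|c_t\|=\mathcal O(T^{-\alpha})$. Zero steps are allowed, so $E_S(T)=\mathcal O(T^{-\alpha})$ as well.

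*Lower bound.* By part a) it suffices to show $G_C(T)=\mathcal O(T^{\alpha-1})$. In a noisy computation all registers are at most $B+\mathcal O(1)$, so we only have to bound $B$.

Cut the computation at each use of line 5. Every part starts with $r=\mathcal O(1)$. It consists of a rising phase, which uses lines 1–3, followed by a falling phase, which uses line 4. Either phase may be empty. In the falling phase $B$ never exceeds its initial value by more than $\mathcal O(1)$.

Consider a rising phase. An incomplete execution of line 3 at either end affects only the constants. Let $B_j,D_j$ be the values after the successive complete executions. The first $B_j$ is $\mathcal O(1)$, and (N2) and (N3) give

$$B_{j+1}=\beta B_j+\mathcal O(1),\qquad D_{j+1}=\tfrac\beta2D_j+\mathcal O(1).$$

There is thus a constant $B_*\ge1$ such that $B_j\ge B_*$ implies $B_{j+i}=\Theta(\beta^iB_j)$ for $i\ge0$. If no $B_j$ reaches $B_*$, then $B=\mathcal O(1)$ throughout the phase.

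Otherwise, renumber so that $B_0$ is the first value to reach $B_*$, and let $B_J$ be the last value of the phase. Then $B_0$ and $D_0$ are $\mathcal O(1)$. Since $\beta>2$,

$$B_j=\Theta(\beta^j),\qquad D_j=\mathcal O((\beta/2)^j)\qquad(0\le j\le J).$$

We may assume that $J$ exceeds a suitable constant. Consider the instructions between executions $J-1$ and $J$ of line 3. By (N3), $B$ and $D$ stay within $\mathcal O(1)$ of $B_{J-1}$ and $D_{J-1}$ there.

At the beginning of this stretch all $A_i$ are $\mathcal O(1)$. Indeed, line 3 directly follows the resets of $A_1,\dots,A_\kappa$, unless it occurs within $\kappa$ instructions of the start of the computation, where all registers are $\mathcal O(1)$.

A reset requires $A_i=B+\mathcal O(1)$ and leaves $A_i=\mathcal O(1)$. By (N2) and (N3), each reset of $A_i$ in this stretch therefore needs at least

$$\mu=\frac{B_{J-1}-\mathcal O(1)}{D_{J-1}+\mathcal O(1)}=\Omega(2^J)$$

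new increments of $A_i$. Each increment of $A_{i+1}$ directly follows a reset of $A_i$, and $A_\kappa$ is reset once. Hence $A_1$ is incremented at least $\mu^\kappa$ times.

It follows that $2^{J\kappa}=\mathcal O(T)$, and so $B=\mathcal O(\beta^J)=\mathcal O(T^{\alpha-1})$. ∎

### B. Proof of Theorem 2

There is a deterministic two-counter machine for which it is undecidable whether it halts from the counter values $(I,0)$ [13]. We fix such a machine and store its counters as multiples $X_1,X_2$ of a unit $D$.

The program starts at a label $L$ with $D=1$ and $X_1=X_2=0$. It has the loop

$$[X_1=X_2=0]\ \ D:=2D$$

at $L$, and the instruction

$$[X_1=X_2=0]\ \ X_1:=X_1+I\,D$$

from $L$ to the initial state of the machine.

Each transition of the machine becomes four instructions. For an increment, a decrement, or a successful zero test, the first instruction is, respectively,

$$X_i:=X_i+D,\qquad [X_i\ge D]\ X_i:=X_i-D,\qquad [X_i=0]\ X_i:=X_i .$$

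The other three halve $D$, $X_1$ and $X_2$. No instruction leaves the halting state.

The input $I$ affects only one coefficient. The Proposition therefore yields computable rational sets $S_I$ of fixed dimension and bounded size. There are two cases.

i) *The machine does not halt.* Use the loop at $L$ exactly $J$ times, load the input, and simulate $2J$ transitions. This exact computation has $9J+1$ instructions and passes through $D=2^J$. It ends with

$$s(r)\le(1+I+2J)2^{-J}=\mathcal O(1).$$

By (2), $E_{S_I}(36J+5)=\mathcal O(2^{-J})$. Since $E_{S_I}$ is nonincreasing, this is the claimed exponential bound.

ii) *The machine halts after $H$ transitions.* Consider a noisy computation. A simulated transition turns $D$ into $D/2+\mathcal O(1)$, and $X_i$ into at most $(X_i+D)/2+\mathcal O(1)$. So a computation which does not start at $L$ stays $\mathcal O(1)$.

Otherwise, let $D^*$ be the last value of $D$ at $L$. At this label $X_1,X_2=\mathcal O(1)$, and all earlier values of $D$ are at most $D^*+\mathcal O(1)$. Hence the whole computation is $\mathcal O(1+D^*)$. If it ends at $L$, then $D^*\le C$.

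Suppose it leaves $L$ with $D^*$ larger than a suitable constant. By induction over the next at most $4H+1$ instructions, it follows the true simulation with initial unit $D^*$ up to an error $\mathcal O(1)$. The reason is that a wrong branch would violate its guard by at least $2^{-H}D^*-\mathcal O(1)$, contrary to (N2).

The computation cannot continue beyond the halting state. It therefore ends with $D\ge2^{-H}D^*-\mathcal O(1)$, and (N1) gives $D^*=\mathcal O(1)$.

Thus $G_C(T)=\mathcal O(1)$, and part a) gives $E_{S_I}(T)=\Omega(1/T)$. The matching upper bound is that of [2].

An algorithm which distinguishes the two rates would decide whether the machine halts. ∎

## VII. Discussion

Together with the bound of [2], Theorem 1 shows that the exponents $\alpha$ with $E_S(T)=\Theta(T^{-\alpha})$ for some finite set are exactly the real numbers $\alpha\ge1$. The sets with $\alpha<2$ show that the $t^{-2}$ convergence observed in [2] cannot hold for all finite sets, for the schedule proposed there or for any other in $[0,1]$. The sets with larger $\alpha$ show that reaching one exponent gives no guarantee of reaching a higher one. By Theorem 2, no algorithm can tell for all rational sets whether even a first improvement over $1/T$ exists.

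The results carry over to the Frank–Wolfe method, started at a vertex and with an oracle that returns vertices. For every $\alpha\ge1$ there is a fixed polytope on which the smallest value of $\|y\|^2$ attainable in $T$ steps, over all step sizes in $[0,1]$, is $\Theta(T^{-2\alpha})$.

Our sets are special. Their center lies on the relative boundary of their convex hull, which is case ii) in the proof of [2]. For points on the surface of their SEB this is unavoidable, since otherwise line search converges linearly [14]. We make no claim about typical data.

The dimension of our sets grows like $1/(\alpha-1)$ as $\alpha$ approaches $1$. It remains open whether some growth is necessary, that is, whether in each fixed dimension there is a gap between the exponent $1$ and all larger exponents that occur.

## References

[1] M. Badoiu and K. L. Clarkson. Smaller core-sets for balls. *Proc. 14th ACM-SIAM Symposium on Discrete Algorithms*, pages 801–802, 2003.

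[2] T. Martinetz and A. Madany Mamlouk. Easy and fast computation of approximate smallest enclosing balls. Technical Report SIIM-TR-A-04-13, Universität zu Lübeck, 2004.

[3] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.*, 26:229–235, 1970.

[4] T. Binder and T. Martinetz. On the boundedness of an iteration involving points on the hypersphere. arXiv:1001.1624, 2010.

[5] E. Wirth, T. Kerdreux, and S. Pokutta. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. arXiv:2205.12838, 2022.

[6] T. Harks. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026.

[7] M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of Frank-Wolfe algorithm. *SIAM J. Control*, 6:509–516, 1968.

[8] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *Proc. 30th International Conference on Machine Learning*, pages 427–435, 2013.

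[9] V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoret. Comput. Sci.*, 255:687–696, 2001.

[10] V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. arXiv:1807.01280, 2018.

[11] E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. *Proc. 16th IEEE Symposium on Logic in Computer Science*, pages 269–278, 2001.

[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[13] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[14] J. Guélat and P. Marcotte. Some comments on Wolfe's 'away step'. *Math. Programming*, 35:110–119, 1986.
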